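# The Independence Models of Polytree-Like Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe all the graphoids that satisfy composition and weak transitivity and have a given polytree $G$ as a minimal directed independence map. There may be doubly exponentially many. We prove that all of them are independence models of strictly positive multinomial probability distributions iff $G$ avoids a certain configuration of two colliders. We also prove that no finite set of further properties singles out the multinomial ones for all polytrees, even if no node has more than two parents.

## 1 INTRODUCTION

A minimal directed independence map $G$ of an independence model $p$ settles some statements about $p$ and leaves others undecided. Separation in $G$ yields independencies. When $G$ is a polytree and $p$ is a graphoid satisfying composition and weak transitivity (a CWT graphoid), the criterion in [Peña, 2007] yields dependencies. If $G$ is a directed tree, the two criteria together determine $p$. In general, however, both are silent about an unblocked path with a head-to-head node that is observed only indirectly, along two or more lines of descent. In this paper, we ask what can happen in this gap. Which patterns of independencies do the CWT graphoid properties allow, and does every such pattern occur in some probability distribution?

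The criterion in [Peña, 2007] is complete relative to the CWT graphoid properties. Our second question is whether these properties are themselves complete. No finite set of properties captures probabilistic independence in general [Studený, 1992], and the classical existence theorem for Bayesian networks provides only one model per graph, namely the faithful one [Meek, 1995]. We show that the answer depends on $G$, and we determine exactly how. Specifically, we identify a configuration of two colliders with the following property. If $G$ avoids it, then every CWT graphoid over $G$ is the independence model of a strictly positive multinomial distribution. If $G$ contains it, then some CWT graphoid over $G$ is the independence model of no multinomial distribution.

Section 2 fixes the notation and states the results that we borrow. Section 3 describes the CWT graphoids over a polytree. Section 4 constructs the probability distributions. Section 5 proves the converse, which completes our main result (Theorem 3), and shows that finitely many extra properties do not help. Section 6 discusses related work.

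## 2 PRELIMINARIES

All models and graphs are defined over a finite set $\mathbf U$. Juxtaposition denotes union, and we identify a node with its singleton. An independence model is a set of statements $\mathbf X\perp\mathbf Y|\mathbf Z$ about disjoint subsets of $\mathbf U$. It is a graphoid if it satisfies symmetry and the following properties:

- Decomposition: $\mathbf X\perp\mathbf{YW}|\mathbf Z\Rightarrow\mathbf X\perp\mathbf Y|\mathbf Z$.
- Weak union: $\mathbf X\perp\mathbf{YW}|\mathbf Z\Rightarrow\mathbf X\perp\mathbf Y|\mathbf{ZW}$.
- Contraction: $\mathbf X\perp\mathbf Y|\mathbf{ZW}\wedge\mathbf X\perp\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.
- Intersection: $\mathbf X\perp\mathbf Y|\mathbf{ZW}\wedge\mathbf X\perp\mathbf W|\mathbf{ZY}\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.

A CWT graphoid satisfies two more:

- Composition: $\mathbf X\perp\mathbf Y|\mathbf Z\wedge\mathbf X\perp\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.
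- Weak transitivity: $\mathbf X\perp\mathbf Y|\mathbf Z\wedge\mathbf X\perp\mathbf Y|\mathbf ZV\Rightarrow\mathbf X\perp V|\mathbf Z\vee V\perp\mathbf Y|\mathbf Z$.

A statement is elementary if $\mathbf X$ and $\mathbf Y$ are singletons. In a CWT graphoid, $\mathbf X\perp\mathbf Y|\mathbf Z$ iff $A\perp B|\mathbf Z$ for all $A\in\mathbf X$ and $B\in\mathbf Y$. A symmetric set of elementary statements, extended by this rule, is a CWT graphoid iff the following hold for all distinct $A,B,V\notin\mathbf Z$:

(E1) If $A\perp V|\mathbf Z$ or $A\perp V|\mathbf ZB$, then $A\perp B|\mathbf Z\Leftrightarrow A\perp B|\mathbf ZV$.

(E2) If $A\perp B|\mathbf Z$ and $A\perp B|\mathbf ZV$, then $A\perp V|\mathbf Z$ or $B\perp V|\mathbf Z$.

These are the gaussoid axioms, regrouped [Lněnička & Matúš, 2007, Sadeghi, 2017].

A polytree is a directed graph with no undirected cycle. We write $A:B$ for the unique path between $A$ and $B$, if there is one, and $Pa(V)$ for the parents of $V$. An inner node of a path is head-to-head if both its neighbors in the path are its parents. A set $\mathbf Z$ blocks the path if it contains an inner node that is not head-to-head, or if it contains neither some head-to-head node nor any descendant of that node. We write $sep(\mathbf X,\mathbf Y|\mathbf Z)$ if $\mathbf Z$ blocks all the paths between $\mathbf X$ and $\mathbf Y$. The separation statements form a CWT graphoid [Pearl, 1988], which we call the faithful model.

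The graph $G$ is an independence map of $p$ if $p$ contains the faithful model. It is a minimal directed independence (MDI) map if this fails after deleting any edge. We then say that $p$ is a model *over* $G$. A multinomial distribution, i.e. one with finite state spaces, has $G$ as an independence map iff it is a product of conditional distributions of the nodes given their parents [Pearl, 1988].

We use two cases of [Peña, 2007, Theorem 4]. In every CWT graphoid over a polytree:

(D1) Adjacent nodes are dependent given any set.

(D2) Two parents of a node $C$ are dependent given $\mathbf Z$ if $C\in\mathbf Z$. They are also dependent if $\mathbf Z$ contains a descendant of $C$ and all the descendants of $C$ lie on one directed path.

Finally, a distribution *represents* $p$ if its independencies are exactly those in $p$. To represent a CWT graphoid $p$, it suffices to find a *witness* for each elementary dependence in $p$. By this we mean a multinomial distribution that has this dependence and all the elementary independencies in $p$. Some of its variables may be constant. A witness has all the independencies in $p$, by weak union and decomposition in $p$ and contraction in the witness. Now take the witnesses independently, and let each variable be the tuple of its versions. The resulting distribution has exactly the independencies common to all the witnesses [Geiger & Pearl, 1993, Studený, 1992] and, thus, represents $p$. It is strictly positive if the witnesses are.

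## 3 CWT GRAPHOIDS OVER A POLYTREE

Let $G$ be a polytree. A *collider* $PQ$ is a subgraph $P\to C\leftarrow Q$, and $C$ is its *head*. Deleting its two edges divides its connected component into three parts. These are the *branches* $Br(P)\ni P$ and $Br(Q)\ni Q$, and the *territory* $Te(P,Q)\ni C$. Let $Lo(C)$ consist of $C$ and the nodes $V$ such that $C:V$ starts with an edge out of $C$. Thus, the territory consists of $Lo(C)$ and the branches of the remaining parents of $C$. We often use the following observation. If a collider lies in a path, then its territory consists of the nodes whose closest node in the path is the head.

**Definition 1** *A switching $\sigma$ assigns to each collider $PQ$ a family $\sigma(P,Q)$ of subsets of $Te(P,Q)$. A set $\mathbf Z\subseteq\mathbf U$ closes $PQ$ if $\mathbf Z\cap Te(P,Q)\in\sigma(P,Q)$. It cuts a path if it closes a collider in the path or contains an inner node that is not head-to-head. In the model $p_\sigma$, $A\perp B|\mathbf Z$ holds iff $A:B$ does not exist or is cut by $\mathbf Z$. The switching is consistent if*

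*(a) every set that contains neither the head of a collider nor a descendant of the head closes that collider, and*

*(b) $p_\sigma$ satisfies (E1) and (E2) whenever $AB$ is a collider and $V\in Te(A,B)$.*

**Theorem 1** *The map $\sigma\mapsto p_\sigma$ is a bijection between the consistent switchings and the CWT graphoids over $G$.*

**Proof:** Let $p$ be a CWT graphoid over $G$, and let $PQ$ be a collider. Any other node $V\notin Te(P,Q)$ satisfies $sep(P,V|\mathbf ZQ)$ or $sep(Q,V|\mathbf ZP)$. By (E1), whether $P\perp Q|\mathbf Z$ holds depends only on $\mathbf Z\cap Te(P,Q)$. Let $\sigma(P,Q)$ consist of the subsets of the territory for which it holds.

We prove that $p$ and $p_\sigma$ agree on $A\perp B|\mathbf Z$. This is clear if $A:B$ does not exist. Otherwise, we use induction over its length. A single edge is covered by (D1), and a single collider by the definition of $\sigma$. Any other path has an inner node $M$ that is not head-to-head. If $M\in\mathbf Z$, the independence holds in both models. If not, then $sep(A,B|\mathbf ZM)$. Hence, by (E1) and (E2), $A\perp B|\mathbf Z$ iff $A\perp M|\mathbf Z$ or $B\perp M|\mathbf Z$, and the induction hypothesis applies. Thus $p=p_\sigma$, and $\sigma$ is consistent.

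Conversely, let $\sigma$ be consistent. We check (E1) and (E2) for arbitrary $A$, $B$, $V$ and $\mathbf Z$. Both are immediate unless the three nodes lie in one connected component. In that case, let $M$ be the node of $A:B$ that is closest to $V$.

- $M$ is not head-to-head in $A:B$ and $M\neq V$. Then $\mathbf Z$ cuts $A:B$ iff $\mathbf ZV$ does, which gives (E1). If $\mathbf Z$ cuts $A:B$, then it cuts $A:M$, cuts $M:B$ or contains $M$. In the last case, $M$ is an inner node that is not head-to-head in at least one of $A:V$ and $B:V$. In every case, $\mathbf Z$ cuts $A:V$ or $B:V$, which gives (E2).

- $M$ is not head-to-head in $A:B$ and $M=V$. Then $\mathbf ZV$ cuts $A:B$, whereas $\mathbf Z$ does so iff it cuts $A:V$ or $V:B$. Moreover, $\mathbf ZB$ cuts $A:V$ iff $\mathbf Z$ does. Both properties follow.

- $M$ is the head of a collider $PQ$ in $A:B$, with $P$ on the side of $A$. Then $V\in Te(P,Q)$. If $\mathbf Z$ cuts $A:M$ or $B:M$, then $\mathbf Z$ and $\mathbf ZV$ cut $A:B$, and $\mathbf Z$ cuts $A:V$ or $B:V$. Both properties then hold. Otherwise, no statement in (E1) or (E2) changes its truth value when $A$ and $B$ are replaced by $P$ and $Q$ to the left of the conditioning bar. So (b) applies directly, except when $B\ne Q$ and the hypothesis of (E1) is $P\perp V|\mathbf ZB$. In that case, (b) gives $P\perp Q|\mathbf ZB\Leftrightarrow P\perp Q|\mathbf ZBV$, and $B$ can be dropped because $B\notin Te(P,Q)$.

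Therefore, $p_\sigma$ is a CWT graphoid. By (a), $G$ is an independence map of it. The map is minimal because the ends of an edge are dependent in $p_\sigma$ but separated once the edge is deleted. Finally, $p_\sigma$ determines $\sigma$. $\square$

For instance, consider the polytree with the edges $A\to C\leftarrow B$ and $C\to D_1,\ldots,C\to D_n$. Condition (a) says that $\emptyset$ closes $AB$. Condition (b) then says that no set containing $C$ closes it, and that no two closing subsets of the territory differ in exactly one node. So the CWT graphoids over this polytree correspond to the independent sets of the $n$-dimensional hypercube that contain $\emptyset$. Using only sets of even size gives $2^{2^{n-1}-1}$ of them.

We say that two sets *differ at* $V$ if exactly one of them contains $V$. The next lemma shows that a collider is insensitive to the nodes that are cut off from its head.

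**Lemma 1** *Let $\sigma$ be consistent, and let $PQ$ be a collider with head $C\notin\mathbf Z$. Suppose that $\mathbf Z$ cuts $C:V$ for every $V\in Te(P,Q)$ at which $\mathbf Z$ and $\mathbf Z'$ differ. Then $\mathbf Z$ closes $PQ$ iff $\mathbf Z'$ does.*

**Proof:** We may assume that both sets lie in the territory. Let $\mathbf N$ be the set of nodes at which they differ, so that $C\perp V|\mathbf Z\setminus V$ for all $V\in\mathbf N$. Let $\mathbf Z_0=\mathbf Z\setminus\mathbf N$. Then, for all $V\in\mathbf N$ and $\mathbf S\subseteq\mathbf N\setminus V$,

(1) $C\perp\mathbf N\cap\mathbf Z|\mathbf Z_0$ by intersection

(2) $C\perp\mathbf N\setminus\mathbf Z|\mathbf Z$ by composition

(3) $C\perp\mathbf N|\mathbf Z_0$ by contraction on (1) and (2)

(4) $C\perp V|\mathbf Z_0\mathbf S$ by weak union and decomposition on (3)

(5) $P\perp V|\mathbf Z_0\mathbf S$ by (4), since $C:V$ is a subpath of $P:V$.

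By (5) and (E1), we can pass from $\mathbf Z$ to $\mathbf Z'$ one node at a time without changing whether $P$ and $Q$ are independent. $\square$

## 4 REPRESENTABLE MODELS

We now introduce the graphical condition that governs representability.

**Definition 2** *A node is branching if it has at least two parents and its descendants do not lie on one directed path. A collider is branching if its head is. Two colliders $PQ$ and $P'Q'$ face each other if $P',Q'\in Te(P,Q)$ and $P,Q\in Te(P',Q')$. A polytree is tame if no two branching colliders face each other.*

The example in Section 3 is tame. So is any polytree whose branching nodes have two parents each and lie on one directed path. A branching node with four parents gives two facing colliders. Thus, in a tame polytree, branching nodes have two or three parents. We call those with three parents *triple*.

**Theorem 2** *Every CWT graphoid over a tame polytree is represented by a strictly positive multinomial distribution.*

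We construct a witness for each dependence $A\not\perp B|\mathbf Z$. The difficulty is that a collider must transmit dependence given $\mathbf Z$, and must transmit none given certain other sets, which may be larger or smaller. We therefore place a chain of tests inside its head. Each test compares the conditioning set with $\mathbf Z$ at one node, and a failed test breaks the chain.

For the rest of this section, we fix a tame polytree $G$, a CWT graphoid $p_\sigma$ over it, and a set $\mathbf Z$. We assume that $G$ is connected, since a witness can be made constant on the other components. *Uncut* means not cut by $\mathbf Z$.

**Lemma 2** *Let $C$ and $C'$ be distinct branching nodes, and let $P'Q'$ be a collider with head $C'$. If $C$ is triple or $C'\in Lo(C)$, then $Te(P',Q')$ contains neither $C$ nor any parent of $C$. In particular, there is at most one triple node, and it lies in $Lo(C')$ for no other branching node $C'$.*

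**Proof:** In either case, $C$ has two parents $P$ and $Q$ with $C'\in Te(P,Q)$. Since $C'\ne C$, the parents of $C'$ are also in $Te(P,Q)$. Likewise, $C$ and its parents are all inside or all outside $Te(P',Q')$. Tameness excludes the former. For the last claim, note that $Lo(C')\subseteq Te(P',Q')$, and that the three territories at a triple node cover $\mathbf U$. $\square$

Let $Ex(C)=\{C\}$ if $C\in\mathbf Z$. Otherwise, let $Ex(C)$ consist of the nodes $V\in Lo(C)$ such that $C:V$ is uncut, including $C$ itself. This set is connected. For an uncut path $A:B$, let $Sp(A,B)$ consist of the nodes of the path together with the sets $Ex(C)$ of its head-to-head nodes $C$.

**Lemma 3** *Let $A:B$ be uncut and $V\in Sp(A,B)\setminus B$. Then $A:V$ is uncut and $Sp(A,V)\subseteq Sp(A,B)\setminus B$. Moreover, $Sp(C,V)\subseteq Ex(C)$ for every node $C$ and every $V\in Ex(C)$.*

**Proof:** The claims about $A:V$ are clear if $V$ is in $A:B$. Otherwise, $V\in Ex(C)\setminus C$ for a head-to-head node $C\notin\mathbf Z$. Then $A:V$ consists of the uncut paths $A:C$ and $C:V$, and $C$ is not head-to-head in it. So $A:V$ is uncut. This fact, applied to paths that start with an edge out of $C$, proves the last claim. Finally, $Sp(A,V)=Sp(A,C)\cup Sp(C,V)\subseteq Sp(A,C)\cup Ex(C)\subseteq Sp(A,B)\setminus B$. $\square$

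Our witnesses are made of *bits*, which are variables with values $\pm1$. Each bit is located at a node, and the state of a node is the tuple of the bits located there. By a *function* we mean a strictly positive function of finitely many bits. All averages are taken uniformly. A function *factorizes* if it equals $\prod_V f_V$, where $f_V$ involves only bits located at $V$ and its parents, and averages to 1 over the bits at $V$. It is then the density of a strictly positive multinomial distribution that has $G$ as an independence map.

A function *respects* a collider $PQ$ if the following holds for every $\mathbf Z'\in\sigma(P,Q)$. Averaging the function over the bits located in $Te(P,Q)\setminus\mathbf Z'$ gives a product $uv$, where $u$ involves no bit in $Br(Q)$ and $v$ involves no bit in $Br(P)$. Two rules follow from the definition.

(R1) A function respects $PQ$ if it has no bit in one of the two branches. This is the case if its bits lie in a connected set of nodes that does not contain the collider.

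(R2) If several functions respect $PQ$ and no two share a bit located in $Te(P,Q)$, then their product respects $PQ$.

A function is *admissible* if it factorizes and respects every branching collider. Its distribution then has every elementary independence $A\perp B|\mathbf Z'$ in $p_\sigma$. Indeed, by (D2), either $sep(A,B|\mathbf Z')$ holds or $\mathbf Z'$ closes a branching collider $PQ$ in $A:B$. In the latter case, the distribution satisfies $Br(P)\perp Br(Q)|\mathbf Z'\cap Te(P,Q)$, and weak union and decomposition apply.

A *link* between the bits $s$ and $t$ is a function $h\cdot(1+mst)$, where $h$ and $m$ depend only on other bits and $|m|$ is a non-zero constant. Links combine in series, because the average of $(1+mrs)(1+m'st)$ over $s$ is $1+mm'rt$. A function *splits* $s$ from $t$ if it is a product of a factor that does not involve $t$ and a factor that does not involve $s$.

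**Definition 3** *A wire along an uncut path $A:B$ is an admissible function with exactly one bit $a$ at $A$, exactly one bit $b$ at $B$, and all its bits in $Sp(A,B)$, such that (i) $a$ is uniformly distributed, and (ii) averaging over all the bits except $a$, $b$ and those located in $\mathbf Z$ gives a link between $a$ and $b$. If $A=B$, the wire is the constant function 1 of a single bit.*

Different wires and gates below use different bits unless we say otherwise.

**Lemma 4** *Let $C$ be a branching node such that $\mathbf Z$ contains $C$ or a descendant of $C$. Suppose that there is a wire along $C:V$ for every $V\in Ex(C)$. Let $s$ and $t$ be two bits located at $C$ or its parents. Then there is a function $g$ of $s$, $t$ and some new inner bits located in $Ex(C)$, called a gate between $s$ and $t$, with the following properties.*

*(G1) $g=\prod_{V\in Lo(C)}g_V$, where $g_V$ involves only bits at $V$ and its parents, and averages to 1 over the inner bits at $V$.*

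*(G2) $g$ respects every branching collider whose head is not $C$.*

*(G3) Average $g$ over the inner bits located outside a set $\mathbf Z'$. If $\mathbf Z'$ agrees with $\mathbf Z$ on $Ex(C)$, the result is a link between $s$ and $t$. If it does not and $C\notin\mathbf Z'$, the result splits $s$ from $t$.*

**Proof:** If $C\in\mathbf Z$, take $g=1+cst/2$ with one inner bit $c$ at $C$. Assume now that $C\notin\mathbf Z$. Let $V_1,\ldots,V_k$ be the nodes of $Ex(C)\setminus C$. At least one of them is in $\mathbf Z$, namely the first node of $\mathbf Z$ on a directed path from $C$.

Let $f_j$ be a wire along $C:V_j$ with end bits $c_j$ and $b_j$. Its bits lie in $Ex(C)$ by Lemma 3. Let $h_j\cdot(1+m_jc_jb_j)$ be its link, and let $\kappa_j=|m_j|$, so that $0<\kappa_j<1$. Let $s_0=s$ and $s_k=t$, and let $s_1,\ldots,s_{k-1}$ be new bits at $C$. Define

$$\phi_j=\begin{cases}1+\tfrac12c_js_{j-1}s_j&\text{if }V_j\in\mathbf Z,\\[2pt] 1+\tfrac12c_j(s_{j-1}+s_j)+\tfrac14\kappa_j^2s_{j-1}s_j&\text{if }V_j\notin\mathbf Z.\end{cases}\tag{6}$$

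Both expressions are strictly positive. Let $g=\prod_j\phi_jf_j$.

We first prove (G1). The factor of $f_j$ at $C$ is 1, because $c_j$ is uniform and $f_j$ has no bits at the parents of $C$. So it suffices to consider $g_C=\prod_j\phi_j$. Averaging over the bits $c_j$ gives $\prod_j(1+\nu_js_{j-1}s_j)$, where $\nu_j=0$ if $V_j\in\mathbf Z$. Averaging further over $s_1,\ldots,s_{k-1}$ gives $1+st\prod_j\nu_j=1$.

For (G2), let the collider have head $C'\ne C$. If $C'\notin Lo(C)$, apply (R1) to the connected set $Lo(C)\cup Pa(C)$. Suppose that $C'\in Lo(C)$. Each $f_j$ respects the collider because it is admissible, and each $\phi_j$ does so by (R1). These factors share only bits located at $C$. So Lemma 2 and (R2) apply.

For (G3), we may assume that $C\notin\mathbf Z'$. Call $j$ *reliable* if $\mathbf Z'$ agrees with $\mathbf Z$ on $Sp(C,V_j)\setminus V_j$. For such $j$, average $f_j$ over its bits outside $\mathbf Z'$ other than $c_j$. This gives $h_j\cdot(1+\mu_jc_j)$, where $\mu_j=m_jb_j$ if $V_j\in\mathbf Z'$ and $\mu_j=0$ otherwise. Multiplying by $\phi_j$ and averaging over $c_j$ replaces $c_j$ by $\mu_j$ in (6). Since $(m_jb_j)^2=\kappa_j^2$, the result is $h_j$ times the following entry.

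| | $V_j\in\mathbf Z'$ | $V_j\notin\mathbf Z'$ |
|---|---|---|
| $V_j\in\mathbf Z$ | $1+\frac12\mu_js_{j-1}s_j$ | $1$ |
| $V_j\notin\mathbf Z$ | $(1+\frac12\mu_js_{j-1})(1+\frac12\mu_js_j)$ | $1+\frac14\kappa_j^2s_{j-1}s_j$ |

Thus, the result is a link between $s_{j-1}$ and $s_j$ if the two sets agree at $V_j$, and it splits $s_{j-1}$ from $s_j$ if they differ there.

If the sets agree on $Ex(C)$, every $j$ is reliable and the $k$ links combine into a link between $s$ and $t$. Otherwise, among the nodes $V_j$ at which they differ, choose one with $Sp(C,V_j)$ smallest. By Lemma 3, $j$ is reliable. Its factor splits and, whatever the other factors are, the whole chain splits $s$ from $t$. $\square$

**Lemma 5** *There is a wire along every uncut path $A:B$ that has no triple head-to-head node.*

**Proof:** We use induction over $|Sp(A,B)|$. Call the inner nodes that are not head-to-head *junctions*. They divide the path into single edges and colliders. For each such piece, we define a function with end bits $s$ and $t$. Note that $\mathbf Z$ contains the head of each collider in the path or a descendant of it, by (a).

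- For an edge, take $1+st/2$.

- For a collider with a non-branching head $C$, let $C=C_0\to\cdots\to C_r$ be the directed path that meets $\mathbf Z$ exactly in $C_r$. Take $(1+stc_0/2)\prod_{i=1}^r(1+c_{i-1}c_i/2)$, with $c_i$ located at $C_i$.

- For a collider $PQ$ with a branching head $C$, take a gate between $s$ and $t$. The wires required by Lemma 4 exist by Lemmas 2 and 3 and the induction hypothesis.

The functions of the first two kinds respect every branching collider by (R1). For the third kind, by (G2), only $PQ$ itself remains to be checked. Here $Te(P,Q)=Lo(C)$. A set that closes $PQ$ does not contain $C$, by (D2). It also differs from $\mathbf Z$ somewhere in $Ex(C)$. This is clear if $C\in\mathbf Z$, and it follows from Lemma 1 otherwise. So the gate respects $PQ$ by (G3).

Let $f$ be the product of these functions, where consecutive pieces share the bit at their junction. Each piece factorizes, and its factor at an end node is 1 unless the piece is an edge pointing to that node. At most one such edge points to a junction. Hence, $f$ factorizes. Each piece averages to 1 when just one of its end bits is held fixed, so the bit at $A$ is uniform. Each piece gives a link and no junction is in $\mathbf Z$, so $f$ gives a link.

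It remains to show that $f$ respects any branching collider $P'Q'$, say with head $C'$. The bits of $f$ lie in the connected set formed by $A:B$, the directed paths used above, and the sets $Ex(C)$ of the branching head-to-head nodes. If this set does not contain the collider, then (R1) applies. Otherwise, either the collider lies in $A:B$, or $C'\in Lo(C)\setminus C$ for a branching head-to-head node $C$. In the latter case, $Te(P',Q')$ avoids $C$ by Lemma 2 and, thus, lies in $Lo(C)$. In both cases, the territory contains no junction, and (R2) applies. $\square$

**Proof of Theorem 2:** Let $A\not\perp B|\mathbf Z$, so that $A:B$ is uncut. If it has no triple head-to-head node, then a wire along it is a strictly positive witness.

Otherwise, $A:B$ contains a collider $PQ$ whose head $C$ is the only triple node of $G$. Let $P$ be on the side of $A$, and let $R$ be the third parent of $C$. Lemma 5 provides wires $f_A$ and $f_B$ along $A:P$ and $Q:B$. Let $s$ and $t$ be their bits at $P$ and $Q$. Lemma 5 also provides the wires needed for gates at $C$. Say that a set *matches* if it agrees with $\mathbf Z$ on $Ex(C)$.

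The witness will be a product of wires, gates and factors of the form (6), which share only bits located at $C$ and its parents. By Lemma 2 and (R2), it respects all the branching colliders with other heads. We must check that it factorizes, that it respects $PQ$, $PR$ and $QR$, and that it makes $A$ and $B$ dependent given $\mathbf Z$. Recall that no set containing $C$ closes any of these three colliders.

Assume first that no matching set closes $PQ$. Take $f_A\,g\,f_B$, where $g$ is a gate between $s$ and $t$. This function factorizes by (G1). It respects $PQ$ by (G3), and $PR$ and $QR$ by (R1). Given $\mathbf Z$, it yields a link between the bits at $A$ and $B$.

Assume now that some matching set closes $PQ$. Then $C\notin\mathbf Z$. We claim that no matching set closes $PR$ or $QR$. Suppose that one closes $PR$, the other case being symmetric. Let $\mathbf Y=\mathbf Z\cap Lo(C)$. By Lemma 1, $P\perp Q|\mathbf{YS}_R$ and $P\perp R|\mathbf{YS}_Q$ for some $\mathbf S_R\subseteq Br(R)$ and $\mathbf S_Q\subseteq Br(Q)$. Let $\mathbf S=(\mathbf S_Q\mathbf S_R)\setminus(QR)$ and $\mathbf N=(Br(Q)\cup Br(R))\setminus(QR)$. Then,

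(7) $P\perp Q|\mathbf{YS}$ or $P\perp Q|\mathbf{YS}R$, since $Br(Q)$ is outside $Te(P,Q)$

(8) $P\perp R|\mathbf{YS}$ or $P\perp R|\mathbf{YS}Q$, since $Br(R)$ is outside $Te(P,R)$

(9) $P\perp QR|\mathbf{YS}$ by composition, contraction or intersection on (7) and (8)

(10) $P\perp\mathbf N|\mathbf YQR$ by separation

(11) $P\perp QR|\mathbf Y$ by decomposition and intersection on (9) and (10)

(12) $P\perp QR\mathbf N|\mathbf Y$ by contraction on (10) and (11).

By weak union and decomposition on (12), $\mathbf Z$ closes $PQ$. This contradiction proves the claim.

We now build a second chain of tests, this time for $Br(R)$. Let $V_1,\ldots,V_k$ be the nodes $V\in Br(R)$ such that $C:V$ is uncut. They include $R$. Let $f_j$ be a wire along $R:V_j$, with bit $r_j$ at $R$. Let $c_1,\ldots,c_k$ and $s_0,\ldots,s_k$ be new bits at $C$. Let $g_j$ be a gate between $c_j$ and $r_j$. Given $\mathbf Z$, the product $g_jf_j$ yields a link between $c_j$ and the bit of $f_j$ at $V_j$. Define $\phi_j$ by (6), with $\kappa_j$ taken from this link. Finally, let $g'$ be a gate between $s$ and $s_0$, and $g''$ a gate between $s_k$ and $t$. Take

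$$f=f_A\;g'\Big(\prod_j\phi_j\,g_j\,f_j\Big)g''\,f_B.$$

The wires $f_A$, $f_B$ and $f_j$ use disjoint sets of bits, all outside $Lo(C)$. The gates satisfy (G1), and $\prod_j\phi_j$ averages to 1 over all its bits. Hence, $f$ factorizes. Let $\mathbf Z'$ close one of the three colliders with head $C$.

- If $\mathbf Z'$ does not match, then all the gates split by (G3). Averaging $f$ over the bits in $Lo(C)\setminus\mathbf Z'$ thus leaves a product of three factors, each of which involves bits from only one of the three branches. This gives the required product form for any of the three colliders.

- If $\mathbf Z'$ matches, then the collider is $PQ$ by the claim. By Lemma 1, $\mathbf Z'$ differs from $\mathbf Z$ at some $V_j$. Choose one with $Sp(C,V_j)$ smallest. By Lemma 3, the sets agree on $Sp(C,V_j)\setminus V_j$. Since $\mathbf Z'$ matches, $g_jf_j$ yields the same link as it does given $\mathbf Z$. The table in the proof of Lemma 4 therefore applies, and the $j$-th factor splits $s_{j-1}$ from $s_j$. This gives the required product form for $PQ$.

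So $f$ is admissible. Given $\mathbf Z$ itself, all the gates and all the tests yield links, and these combine into a link between the bits at $A$ and $B$. Thus, $f$ is a strictly positive witness. $\square$

## 5 NON-REPRESENTABLE MODELS

We now show that tameness is necessary. The conditional mutual informations of a multinomial distribution satisfy the following identity [Studený, 1989], as is seen by expanding them into entropies:

$$\begin{aligned}&I(P;Q|\mathbf S)+I(P;Q|\mathbf SP'Q')+I(P';Q'|\mathbf SP)+I(P';Q'|\mathbf SQ)\\ &\quad=I(P';Q'|\mathbf S)+I(P';Q'|\mathbf SPQ)+I(P;Q|\mathbf SP')+I(P;Q|\mathbf SQ').\end{aligned}\tag{13}$$

Each term is non-negative, and it vanishes iff the corresponding independence holds. So every multinomial distribution satisfies

$$P\perp Q|\mathbf S\;\wedge\;P\perp Q|\mathbf SP'Q'\;\wedge\;P'\perp Q'|\mathbf SP\;\wedge\;P'\perp Q'|\mathbf SQ\;\Rightarrow\;P\perp Q|\mathbf SP'.\tag{14}$$

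We produce CWT graphoids that violate (14) with the following lemma. We write $\mathbf Z^V$ for the set that differs from $\mathbf Z$ only at $V$.

**Lemma 6** *Let $\sigma$ be obtained from the switching of the faithful model by adding sets to the families of some colliders, called modified. Suppose that, for every modified collider $PQ$ and every $V\in Te(P,Q)$, the paths $P:V$ and $Q:V$ contain no modified collider, and every set $\mathbf Z$ added to $\sigma(P,Q)$ satisfies one of the following:*

*(i) $\mathbf Z^V$ closes $PQ$, and $\mathbf Z\setminus V$ blocks both paths.*

*(ii) $\mathbf Z^V$ does not close $PQ$, and $\mathbf Z\setminus V$ blocks neither path.*

*Then $\sigma$ is consistent.*

**Proof:** Only (b) needs checking. For a modified collider, cutting $P:V$ or $Q:V$ is the same as blocking it, and this depends only on the conditioning nodes in the territory. An instance of (E1) or (E2) that involves no added set is thus an instance in the faithful model. For the other instances, the conclusions hold in case (i) and the hypotheses fail in case (ii).

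For an unmodified collider $PQ$, (E2) is inherited from the faithful model. The conclusion of (E1) can fail only if $V$ is the head or a descendant of it, and $\mathbf Z$ contains no such node. But then $P:V$ and $Q:V$ are directed paths that avoid $\mathbf Z$, so the hypothesis of (E1) fails too. $\square$

**Theorem 3** *The following are equivalent for a polytree $G$.*

*(i) $G$ is tame.*

*(ii) Every CWT graphoid over $G$ is represented by a strictly positive multinomial distribution.*

*(iii) Every CWT graphoid over $G$ is represented by a multinomial distribution.*

*(iv) Every CWT graphoid over $G$ satisfies (14) for all distinct nodes $P,Q,P',Q'$ and all sets $\mathbf S$ avoiding them.*

**Proof:** By Theorem 2 and (13), it only remains to prove that (iv) implies (i). Let $PQ$ and $P'Q'$ be branching colliders that face each other, with heads $C$ and $C'$, possibly equal. Let $\mathbf S$ be the set of childless nodes of $G$.

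For $\mathbf J\subseteq\{P',Q'\}$, obtain $\mathbf K_{\mathbf J}$ from $Te(P,Q)$ by deleting $Br(X)\setminus X$ for each $X\in\mathbf J$, where the branches are those of $P'Q'$. The set $\mathbf K_{\mathbf J}$ is connected and contains $C$, $P'$ and $Q'$. Each node of $\mathbf J$ has only one neighbor in it, namely its child $C'$. Hence, a directed path that starts in $\mathbf K_{\mathbf J}\setminus\mathbf J$ stays there.

Say that $\mathbf Z\subseteq Te(P,Q)$ has *type* $\mathbf J$ if it agrees with $\mathbf{SJ}$ on $\mathbf K_{\mathbf J}$. Define the types of subsets of $Te(P',Q')$ symmetrically. Starting from the faithful model, add to $\sigma(P,Q)$ the sets of types $\emptyset$ and $\{P',Q'\}$. Add to $\sigma(P',Q')$ the sets of types $\{P\}$ and $\{Q\}$.

We verify the conditions of Lemma 6 for $PQ$. The argument for $P'Q'$ is the same. Let $V\in Te(P,Q)$. The paths $P:V$ and $Q:V$ clearly do not contain the collider $PQ$. They do not contain $P'Q'$ either, since they start in its territory. Let $\mathbf Z$ be an added set of type $\mathbf J$.

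- If $V\notin\mathbf K_{\mathbf J}$, then $\mathbf Z^V$ has type $\mathbf J$, and a node of $\mathbf J$ blocks both paths. This is case (i) of the lemma.

- Let $V\in\mathbf K_{\mathbf J}$. The inner nodes of the two paths lie in $\mathbf K_{\mathbf J}\setminus\mathbf J$. Those that are not head-to-head have children and, thus, are not in $\mathbf Z$. From a head-to-head node, a directed path (possibly of length zero) leads to a childless node in $\mathbf K_{\mathbf J}$. That node is in $\mathbf Z$, and it is not $V$ because paths in $G$ are unique. So $\mathbf Z\setminus V$ blocks neither path. Moreover, $\mathbf Z$ contains two childless descendants of $C$, so $\mathbf Z^V$ contains at least one. The set $\mathbf Z^V$ does not have type $\mathbf J$. Nor does it have the other added type, which differs from $\mathbf J$ at two nodes. So it does not close $PQ$. This is case (ii).

By Lemma 6 and Theorem 1, $p_\sigma$ is a CWT graphoid over $G$. It satisfies the four hypotheses of (14), but not the conclusion. $\square$

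One may hope to restore completeness by adding (14), or finitely many such properties, to the CWT graphoid properties. The next theorem rules this out. The idea of arranging information identities in a cycle comes from [Studený, 1992].

**Theorem 4** *For every $n\ge3$, there are a polytree $G$ with at most two parents per node and a CWT graphoid $p$ over $G$ with the following properties. No multinomial distribution represents $p$. However, for any $n-1$ statements, some multinomial distribution that is a CWT graphoid over $G$ agrees with $p$ on all of them.*

**Proof:** Let $G$ have the edges $P_i\to C_i\leftarrow Q_i$ and $D_{i-1}\leftarrow C_i\to D_i$ for $i=1,\ldots,n$. Let $\mathbf S=\{D_0,\ldots,D_n\}$, and call $\{P_i,Q_i\}$ the $i$-th pair. With the indices of the pairs taken modulo $n$, let the $i$-th *block* consist of

$$P_i\perp Q_i|\mathbf SP_{i+1}Q_{i+1},\qquad P_{i+1}\perp Q_{i+1}|\mathbf SP_i,\qquad P_{i+1}\perp Q_{i+1}|\mathbf SQ_i.$$

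Adding any collection of blocks to the faithful model gives a CWT graphoid over $G$, because case (ii) of Lemma 6 always applies. Indeed, each added set contains all the $D$-nodes and no $C$-node, and two sets added to the same collider differ at two or more nodes. Since the nodes of the pairs are leaves, no further elementary independence arises.

Let $p$ contain all the blocks. If a multinomial distribution represented $p$, then summing (13) over all consecutive pairs would give $I(P_1;Q_1|\mathbf SP_2)=0$. But $P_1\not\perp Q_1|\mathbf SP_2$ in $p$.

Different blocks have different conditioning sets. So, given $n-1$ statements, some block uses none of their conditioning sets. Omitting that block gives a model $p'$ that agrees with $p$ on these statements. It remains to find a witness for each dependence $A\not\perp B|\mathbf Z$ in $p'$. That is, we need a distribution that has this dependence, has $G$ as an independence map, and satisfies the remaining blocks. Variables that we do not mention are constant.

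The *parity distribution* on a path gives independent uniform bits to the nodes with no parent in the path. Every other node of the path is the product of its parents in the path. Given the head-to-head nodes, each end is uniform and determines the other end.

*Case 1: $\{A,B\}$ is not a pair.* Take the parity distribution on $A:B$. Every pair then has a constant member, so all the blocks hold.

*Case 2: $\{A,B\}$ is the $i$-th pair, and $\mathbf Z$ differs from $\mathbf S$ at some $C$-node or $D$-node.* Let $P_i$ and $Q_i$ be independent uniform bits $a$ and $b$. The other pairs are constant, so the blocks only require $P_i\perp Q_i|\mathbf S$. If $C_i\in\mathbf Z$, let $C_i=ab$. Otherwise, $\mathbf Z$ contains a child $D$ of $C_i$. Let $V$ be a $C$-node or $D$-node closest to $C_i$ at which $\mathbf Z$ and $\mathbf S$ differ. Take an independent parity distribution on $C_i:V$, with bit $c$ at $C_i$, and let $C_i$ also record $a$ and $b$.

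- If $V\in\mathbf Z$, append the bit $abc$ to $D$. Then $\mathbf S$ reveals nothing about $(a,b)$, whereas $\mathbf Z$ reveals exactly $ab$.
- If $V\notin\mathbf Z$, append the bits $ab$ and $ac$ to $D$. Then $\mathbf S$ determines $(a,b)$, whereas $\mathbf Z$ reveals exactly $ab$.

*Case 3: $\{A,B\}$ is a pair, and $\mathbf Z=\mathbf{SK}$ where $\mathbf K$ consists of nodes of other pairs.* Any multinomial distribution of the $2n$ nodes of the pairs can be made to appear given $\mathbf S$, up to relabeling the states. To see this, encode it as a random vector $\xi\in(\mathbb Z/N\mathbb Z)^{2n}$ for a suitable $N$. Let $C_1,\ldots,C_n$ be uniform vectors in this group, independent of each other and of $\xi$. Let $P_j$ and $Q_j$ be the coordinates of $C_j$ that correspond to the $j$-th pair. Let $D_0=C_1-\xi$ and $D_j=C_{j+1}-C_j$ for $0<j<n$. Then $G$ is an independence map, $\mathbf S$ is independent of $\xi$, and the pairs equal $\xi$ plus a function of $\mathbf S$.

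So we may drop $\mathbf S$ and construct a distribution of the pairs alone. Renumber them cyclically so that the omitted block is the $n$-th, and regard pairs $0$ and $n+1$ as empty. Let $\{A,B\}$ be pair $i$. Since $A\not\perp B|\mathbf{SK}$ in $p'$, one of the following holds.

- $\mathbf K$ is contained in neither pair $i-1$ nor pair $i+1$. Choose one node of $\mathbf K$ from each pair that $\mathbf K$ meets. Let these nodes, $P_i$ and $Q_i$ be uniform bits subject to having product 1.

- $\mathbf K$ is empty or is a single node of pair $i+1$. Copy one uniform bit to all the nodes of pairs $1,\ldots,i$ and, if $i<n$, to one node of pair $i+1$ outside $\mathbf K$.

- $\mathbf K$ is pair $i-1$, with $i>1$. Let $(P_i,Q_i,P_{i-1},Q_{i-1})$ be bits $(a,b,x,y)$ with density
$$\frac{(1+ax/2)(1+bx/2)(1+ay/2)(1+by/2)}{1+ab/4}.$$
Then $a$ and $b$ are independent given $x$ and given $y$, but not given both. Moreover, $x$ and $y$ are independent given $(a,b)$. Let every node of the earlier pairs equal $(x,y)$ and, if $i<n$, let $P_{i+1}=a$.

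In each case, $P_i\not\perp Q_i|\mathbf K$. In the first case, the required independencies for pair $i$ hold because their conditioning sets miss a chosen node. In all three cases, every required independence not yet checked concerns a variable that is constant or determined by the conditioning set. $\square$

## 6 DISCUSSION

We have determined the polytrees for which the CWT graphoid properties say everything that can be said about the independence models of multinomial CWT graphoids. Suppose that $G$ is tame and that some further dependencies and independencies are known, for instance from tests. By Theorem 2, anything that holds in all the strictly positive multinomial CWT graphoids over $G$ with these features is a logical consequence of those features, the graph and the CWT graphoid properties. For every other polytree this fails, and the four-variable property of [Studený, 1989] always detects the failure.

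The closest earlier works are [Peña, 2007] and its sequel [Peña, 2010], which drops composition. They identify the dependencies that can be derived from a polytree, and the first half of the proof of Theorem 1 uses their technique of dividing a path by weak transitivity. Conditions that force faithfulness are given in [Becker et al., 2000] for undirected trees, and in [Sadeghi, 2017] for general graphs. Our concern has been with all the models, including the unfaithful ones. Doubly exponentially many CWT graphoids are constructed in [Boege & Kahle, 2020] by placing statements far apart in a hypercube, an idea that also underlies Lemma 6. Those authors note that only singly exponentially many are Gaussian. So almost all the models in our example of Section 3 are representable without being Gaussian. Complete characterizations of probabilistic independence are known for restricted kinds of statements [Geiger & Pearl, 1993] and for four variables [Matúš, 1999]. Theorem 3 restricts neither the statements nor the number of variables. Some restriction is unavoidable, since implication is undecidable already for the independencies of two Bayesian network structures [Li, 2024].

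Two questions remain open. Our construction chooses the state spaces, which may be large, and we do not know the smallest ones that suffice. We also do not know whether one can decide if an individual CWT graphoid over a polytree that is not tame is representable.
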